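# Counting Local Solutions of Single Leader and Multi-Follower Games and of Their KKT Reformulations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an optimistic game with $N$ followers and one leader who controls $d$ variables, and ask how the number of local solutions grows with $N$. We first let the followers interact through a fixed number of aggregates. Their problems come from a fixed compact family of smooth convex programs with strongly monotone marginal costs, Slater's condition and the constant rank constraint qualification (CRCQ). After a small random affine perturbation of the leader's objective and of the aggregates, the expected number of local solutions of the game is bounded independently of $N$. This holds for every population of followers, and equilibria need not be unique. For semialgebraic data, a bound on the mean Lipschitz constant of the followers' replies can replace the constraint qualifications.

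We then show that the KKT reformulation behaves in the opposite way. For independently sampled followers, under explicit transversality and nondegeneracy conditions, it has at least $cN^d$ local solutions for every continuous objective of the leader. In a Cournot market with quotas, they become dense in the leader's feasible set. Finally, we prove a bound independent of $N$ for scalar followers on an arbitrary network under diagonal dominance, and show that the dominance threshold is sharp.

**Keywords:** Bilevel program; Single leader multi-follower game; Constraint qualification; Local solution; Smoothed analysis

## 1. Introduction

We study a game between one leader and followers $f=1,\dots,N$, where $N$ is large. The leader chooses $x$ in a polytope $X\subset\mathbb R^d$, and follower $f$ chooses $y^f\in\mathbb R^m$. We write $y=(y^f,y^{-f})$ for the followers' profile. It is a *Nash equilibrium* at $x$, written $y\in\mathrm{NEP}(x)$, if each $y^f$ solves

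$$
\min_{\hat y}\ J^f(x,\hat y,y^{-f})\quad\text{s.t.}\quad g^f_j(x,\hat y)\le0\quad(j=1,\dots,p). \tag{1.1}
$$

The standard optimistic *single leader multi-follower game* (briefly, *SLMFG*) is

$$
\min_{x,y}\ J^{\mathsf l}(x,y)\quad\text{s.t.}\quad x\in X,\quad y\in \mathrm{NEP}(x). \tag{1.2}
$$

When the problems (1.1) are smooth and convex, one usually works instead with the *KKT reformulation*, a mathematical program with complementarity constraints (briefly, *MPCC*):

$$
\left\{\begin{aligned}
\min_{x,y,\lambda}\quad&J^{\mathsf l}(x,y)\\
\text{s.t.}\quad&x\in X,\\
&\nabla_{y^f}J^f(x,y)+\sum_j\lambda^f_j\nabla_{y^f}g^f_j(x,y^f)=0&&(\forall f),\\
&g^f(x,y^f)\le0,\quad\lambda^f\ge0,\quad\lambda^f\cdot g^f(x,y^f)=0&&(\forall f).
\end{aligned}\right. \tag{1.3}
$$

The following link between the two problems is due to Dempe and Dutta [5] for one follower, and to Chaipunya, Thirumulanathan and Dutta [4] for several.

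**Theorem 1.1** ([4, 5]). *Let the followers' problems be convex and continuously differentiable, with Slater's condition at $\bar x$. A feasible point $(\bar x,\bar y)$ is a local solution of (1.2) if and only if $(\bar x,\bar y,\lambda)$ is a local solution of (1.3) for every multiplier $\lambda$. Under CRCQ, it suffices to consider the vertices of the multiplier set.*

A local solution of (1.3) for a single multiplier may be *artificial*, that is, it need not give a local solution of (1.2). Examples appear in [4, 5], and Aussel and Svensson [2] treat pessimistic bilevel programs. Benko and Mehlitz [3] and Levin, Kileel and Boumal [14] study the same effect for general auxiliary variables. Aussel, Salas and Schmidt [1] show that an optimistic SLMFG can be written as a bilevel program.

These results do not say how many local solutions either problem has. They therefore leave open whether artificial solutions are rare, or make up most of what (1.3) offers to a local method. The question matters for markets with many followers, where local methods are in use [9, 12].

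The aim of this paper is to answer it by counting both kinds of solutions. All dimensions other than $N$ are fixed.

- In Section 2, the followers interact through $k$ aggregates. Under the smoothness, convexity and qualification assumptions (S), a random affine perturbation of size $\sigma$ leaves at most $C\sigma^{-(d+2k)}$ local solutions of the game in expectation. The constant does not depend on $N$ or on the population. There is also a version for semialgebraic Lipschitz replies. Under (S) and strong monotonicity of the equilibrium equation, it suffices to perturb the leader's linear cost, and the bound becomes $C\sigma^{-d}$, which is sharp.
- In Section 3, the followers are sampled independently, and at each fixed $x$ they almost surely have independent active gradients. Near a point where $d$ follower types degenerate transversally at a stable limit equilibrium (Definition 3.1), the MPCC has at least $cN^d$ local solutions. For affine constraints we prove a matching upper bound on the expectation.
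- In Section 4, we obtain the bound $C\sigma^{-d}$ for scalar followers on any network with a dominant diagonal and bounded derivatives. Beyond diagonal dominance, the number of local solutions can be exponential, even for strongly monotone games.
- In Section 5, we show that a single shared constraint can also make this number exponential.

Thus, when Sections 2 and 3 both apply, all but a fraction of order $N^{-d}$ of the leader's decisions that are locally optimal for the MPCC are artificial.

Linear perturbations are a classical route to generic regularity [20], and our probabilistic model is that of smoothed analysis [19]. For a fixed semialgebraic problem, Drusvyatskiy, Ioffe and Lewis [7] bound the number of critical points under generic perturbation. Their bound depends on the whole problem, and hence on $N$. Mei, Bai and Montanari [15] control the critical points of averages of many *smooth* random functions. Followers' replies are not smooth, and Wang, Díaz and Jiang [23] show that such conclusions can fail for nonsmooth averages.

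Our upper bounds use integrals of Hessian minors, as in the work of Fu [10] and of Pokorný and Rataj [16]. The main point is that these integrals stay bounded when arbitrarily many followers are combined.

## 2. Local Solutions in Standard Optimistic SLMFG

This section bounds the number of local solutions of the game itself. Examples at the end show that neither the perturbation nor the regularity of the replies can be omitted.

Fix a compact set $\Theta$ of *types* in a Euclidean space. A *population* consists of types $\theta_1,\dots,\theta_N\in\Theta$ and weights $w_f>0$ with sum $1$. Put $\tau_f=(\theta_f,w_f)$. The *aggregate* is

$$s=y^0+\sum_fw_f\,a(\theta_f,y^f)\in\mathbb R^k,$$

where $y^0=0$ in the unperturbed game. We allow $k=0$, and write $z=(x,s)$ and $n=d+k$. The data are

$$J^f=J(\theta_f,z,y^f),\qquad g^f=g(\theta_f,x,y^f),\qquad J^{\mathsf l}=\sum_fw_f\,\Phi(\theta_f,z,y^f).$$

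The objects $X,\Theta,a,J,g,\Phi$ define a *class* of games. Constants $C$ may depend on the class, but never on the population or on $\sigma$.

We assume that there is a bounded *reply map* $\rho(\tau,z)$, continuous in $z$, such that $y^f$ solves (1.1) exactly when $y^f=\rho(\tau_f,z)$. Here the aggregate in $z$ includes $y^f$. We work in either of two settings.

**(S)** The functions $a,J,g,\Phi$ are $C^3$. For all $\theta\in\Theta$, $w\in[0,1]$ and $x\in X$, the following hold.

- The maps $y\mapsto g_j(\theta,x,y)$ and $y\mapsto J(\theta,x,t+wa(\theta,y),y)$, for $t\in\mathbb R^k$, are convex.
- The feasible sets lie in a fixed ball and satisfy Slater's condition.
- The marginal cost $T=\nabla_yJ+w(D_ya)^\top\nabla_sJ$ has a positive definite, not necessarily symmetric, Jacobian $D_yT$ for all $s$ and all feasible $y$.
- CRCQ holds: at each feasible $(\theta,x,y)$, every subfamily of the active gradients $\nabla_yg_j$ has constant rank on a neighborhood in $\Theta\times X\times\mathbb R^m$.

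In this setting $\rho(\tau,z)$ exists. It is the unique solution of the variational inequality for $T(\tau,z,\cdot)$ over the feasible set.

**(D)** The objects $\Theta,\rho,a,\Phi$ are definable in an o-minimal structure [6], for instance semialgebraic. The functions $a,\Phi$ are Lipschitz on bounded sets, and so is each $\rho(\tau_f,\cdot)$.

Setting (D) needs no smooth description of the feasible sets. It covers, for example, convex followers with polynomial data, strongly monotone $T$, and uniformly bounded semidefinite constraints that do not depend on $x$.

We now describe the perturbation. Let $0<\sigma\le1/(2n)$. Let $v_0\in\mathbb R^n$, $\xi\in\mathbb R^k$ and $\Xi\in\mathbb R^{k\times n}$ have independent entries, uniform on $[-\sigma,\sigma]$. The leader minimizes $J^{\mathsf l}-v_0\cdot z$, and a small *fringe* supplies

$$y^0=\xi+\Xi z.$$

Formally, the fringe is one more unconstrained follower with cost $|y^0-\xi-\Xi z|^2$. This cost is strongly convex in $y^0$ because $\|\Xi\|\le1/2$.

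All equilibrium aggregates lie in a ball that depends only on the class. Take a cube $S$ containing this ball in its interior, and put $Z=X\times S$. Define

$$h_0(\tau,z)=\Phi(\theta,z,\rho(\tau,z)),\qquad h_l(\tau,z)=s_l-a_l(\theta,\rho(\tau,z))\quad(1\le l\le k),$$

and $H_l=\sum_fw_fh_l(\tau_f,\cdot)$. Let $v_1,\dots,v_k$ be the rows of $\Xi$. The map $(x,y^0,y)\mapsto z$ is an objective-preserving homeomorphism from the feasible set of the perturbed game onto that of

$$
\min_{z\in Z}\ H_0(z)-v_0\cdot z\quad\text{s.t.}\quad H_l(z)-v_l\cdot z=\xi_l\quad(1\le l\le k). \tag{2.1}
$$

Following Veselý and Zajíček [22], we say that $u$ *controls* $h$ if both $u+h$ and $u-h$ are convex. Write $\Delta h=h(z+r)+h(z-r)-2h(z)$. For continuous functions, control means that $|\Delta h|\le\Delta u$ for all admissible $z,r$.

The next lemma combines the piecewise smoothness argument of Ralph and Dempe [17] with the mixing lemma of [22]. We include the proof because we need uniform constants.

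**Lemma 2.1.** *Under (S), $\rho$ is continuous. Moreover, there is $L\ge1$ such that, for every $\tau$, the functions $h_l(\tau,\cdot)$ are $L$-Lipschitz on $Z$ and have a common $L$-Lipschitz control $u_\tau$.*

*Proof.* Fix a base point $(\bar\tau,\bar z)$. Slater points are dense in the feasible set there, and each remains feasible nearby. Hence every limit of nearby replies solves the variational inequality at the base point. Uniqueness gives continuity.

At each nearby point, choose a multiplier whose support $I$ indexes independent gradients. By CRCQ, these gradients are also independent at the base point. If $I$ occurs arbitrarily close to that point, the corresponding multipliers converge to a nonnegative multiplier there. Consider the system

$$T+\sum_{j\in I}\lambda_j\nabla_yg_j=0,\qquad g_I=0. \tag{2.2}$$

Its Jacobian in $(y,\lambda_I)$ is nonsingular at the limit, since $D_yT+\sum_j\lambda_j\nabla_y^2g_j$ is positive definite and the gradients are independent. By the implicit function theorem, $\rho$ is locally a selection from finitely many $C^2$ maps.

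Now use a finite partition of unity on $\Theta\times[0,1]\times Z$. It shows that $h=h_l$ is a continuous selection from finitely many globally defined $C^2$ functions $\varphi_1,\dots,\varphi_M$, with gradients and Hessians bounded by some $K$.

Fix $\tau$. By continuity, any $\varphi_i$ selected sufficiently near $z$ satisfies $\varphi_i(z)=h(z)$. Thus $|h(z')-h(z)|\le K|z'-z|$ for $z'$ near $z$, and $h$ is $K$-Lipschitz on the convex set $Z$. Put

$$u=\sum_{i<j}|\varphi_i-\varphi_j|+\tfrac12M^2K|z|^2.$$

For small $r$, let $\varphi_i$ and $\varphi_j$ be selected at $z+r$ and $z-r$. They agree at $z$, so

$$|\Delta h|=|\Delta\varphi_j+(\varphi_i-\varphi_j)(z+r)|\le K|r|^2+\Delta|\varphi_i-\varphi_j|.$$

Every other absolute value in $u$ has second difference at least $-2K|r|^2$. Hence $\Delta(u\pm h)\ge0$ for all small $r$. A continuous function with this property at every point is convex. Summing these controls over $l$ finishes the proof. $\square$

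The next lemma is where the number of followers drops out.

**Lemma 2.2.** *Let $\mathcal H$ be a family of $1$-Lipschitz functions on a full-dimensional polytope $Z\subset\mathbb R^n$. Assume that either*

*(i) every member has a $1$-Lipschitz control, or*

*(ii) the family is definable.*

*Let $H_0,\dots,H_k$ be convex combinations of members of $\mathcal H$, and let $O$ be open and convex with closure in $\operatorname{int}Z$. For small $\varepsilon>0$, there are $1$-Lipschitz $C^{1,1}$ functions $H_l^\varepsilon$ on $O$ with $|H_l^\varepsilon-H_l|\le\varepsilon$ such that*

$$\int_O\Big|\mathfrak m\Big(\sum_l\pi_l\nabla^2H_l^\varepsilon\Big)\Big|\,dz\le C \tag{2.3}$$

*for every minor $\mathfrak m$ and every $\pi\in[-1,1]^{k+1}$. The constant depends only on $\mathcal H$, $Z$ and $k$. In case (i), it depends only on $n$, $k$ and $\operatorname{diam}Z$.*

*Proof.* Write $\Sigma=\sum_l\pi_l\nabla^2H_l^\varepsilon$, and let $q\ge1$ be the order of $\mathfrak m$.

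(i) The $H_l$ have a common $(k+1)$-Lipschitz control $u$. Mollify these functions and $u$ at scale $\varepsilon$, and put $Q=\mathrm{Id}+\nabla^2u^\varepsilon$. Then $\pm\Sigma\preceq Q$, so $\Sigma=Q^{1/2}RQ^{1/2}$ with $\|R\|\le1$. All eigenvalues of $Q$ are at least $1$. Taking $q$th exterior powers therefore gives

$$|\mathfrak m(\Sigma)|\le\|\wedge^qQ\|\le\det Q.$$

The map $z\mapsto z+\nabla u^\varepsilon(z)$ is injective on $O$. Hence $\int_O\det Q$ is the volume of its image, which lies within distance $k+1$ of $Z$.

(ii) Extend each $h\in\mathcal H$ to a bounded $1$-Lipschitz function on $\mathbb R^n$, using $\inf_{z'\in Z}\{h(z')+|z-z'|\}$ and truncation. Put

$$h^\varepsilon(z)=\sup_{z'}\inf_{z''}\Big\{h(z'')+\frac{|z'-z''|^2}{4\varepsilon}-\frac{|z-z'|^2}{2\varepsilon}\Big\}.$$

This regularization of Lasry and Lions [13] is $C^{1,1}$, is $1$-Lipschitz, and is within $\varepsilon$ of $h$. The functions $h^\varepsilon$ form a definable family, with $\varepsilon$ among the parameters. Define $H_l^\varepsilon$ by regularizing each term of $H_l$ separately.

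First let $h$ be a sum of at most $n$ of the functions $h^\varepsilon$. If $\mathfrak m$ has rows $I$ and columns $I'$, then $|\mathfrak m(\nabla^2h)|$ is the absolute Jacobian of the Lipschitz map

$$z\mapsto\big((\partial_ih(z))_{i\in I},\ (z_j)_{j\notin I'}\big),\qquad z\in Z.$$

By the area formula [8], its integral equals the integral of the number of preimages. In particular, almost all fibers are finite. These maps form a definable family, so their finite fibers have uniformly bounded cardinality [6]. Their images lie in a fixed bounded set. Consequently,

$$\int_Z|\mathfrak m(\nabla^2h)|\,dz\le C_0. \tag{2.4}$$

Now consider the symmetric multilinear form associated with $\mathfrak m$:

$$\tilde{\mathfrak m}(\Sigma_1,\dots,\Sigma_q)=\frac1{q!}\sum_{B\subset\{1,\dots,q\}}(-1)^{q-|B|}\,\mathfrak m\Big(\sum_{i\in B}\Sigma_i\Big).$$

By (2.4), $\int_Z|\tilde{\mathfrak m}|\le2^qC_0$ whenever each argument is the Hessian of one $h^\varepsilon$. We have $\Sigma=\sum_\alpha t_\alpha\Sigma_\alpha$ with such Hessians $\Sigma_\alpha$ and with $\sum_\alpha|t_\alpha|\le k+1$. Multilinearity gives

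$$\int_O|\mathfrak m(\Sigma)|\le\sum_{\alpha_1,\dots,\alpha_q}|t_{\alpha_1}\cdots t_{\alpha_q}|\,2^qC_0\le(2k+2)^qC_0.\qquad\square$$

We also use the following standard fact.

**Lemma 2.3.** *Let $\psi$ be continuous on a compact set $E\subset\mathbb R^n$. For almost every $v$, all local minimizers of $\psi(z)-v\cdot z$ on $E$ are strict.*

*Proof.* For each closed rational ball $B$ meeting $E$, the function $v\mapsto\min_{E\cap B}(\psi-v\cdot z)$ is concave. Each minimizer $z$ gives a supergradient $-z$, so the minimizer is unique for almost every $v$. Every local minimizer minimizes over some such ball containing it in its interior. $\square$

We can now prove the main theorem. All counts below are cardinalities of sections of Borel sets, and hence are Lebesgue measurable.

**Theorem 2.4.** *Fix a class. For any population, let $\mathcal N$ be the number of local solutions of the perturbed SLMFG.*

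*(a) Under (S), $\ \mathbb E\,\mathcal N\le C\sigma^{-(d+2k)}$.*

*(b) Under (D), $\ \mathbb E\,\mathcal N\le C(\Lambda/\sigma)^{d+2k}$. Here $\Lambda=\sum_fw_fL_f$, and $L_f\ge1$ is a Lipschitz constant of $\rho(\tau_f,\cdot)$ on $Z$.*

*In both cases, $C$ depends only on the class.*

*Proof.* We count the local minimizers of (2.1).

*Step 1: normalization.* In case (a), divide the objective and constraints by $L$. In case (b), each $h_l(\tau_f,\cdot)$ is $C_1L_f$-Lipschitz for some $C_1\ge1$, and

$$\frac{H_l}{C_1\Lambda}=\sum_f\frac{w_fL_f}{\Lambda}\,\frac{h_l(\tau_f,\cdot)}{C_1L_f}.$$

The $1$-Lipschitz scalar multiples of the functions $h_l(\tau,\cdot)$ form a definable family. After rescaling $\sigma$, it therefore suffices to prove the bound $C\sigma^{-(n+k)}$ under the hypotheses of Lemma 2.2.

A local minimizer lies in the relative interior of a face of $Z$ and is a local minimizer on that face. Vertices contribute a bounded number. On a face of dimension $n'\ge1$, use orthonormal coordinates. The restrictions of the $v_l$ are independent, with densities at most $C\sigma^{-n'}$. Given all the $v_l$, the new constant terms remain independent and uniform on intervals of length $2\sigma$. We use only these properties and boundedness of the $v_l$. Thus it suffices to count in the interior of a full-dimensional polytope. By monotone convergence, it suffices to count in a set $O$ as in Lemma 2.2.

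*Step 2: approximation.* Consider

$$
\min_{z\in O}\ H_0^\varepsilon(z)-v_0\cdot z\quad\text{s.t.}\quad|H_l^\varepsilon(z)-v_l\cdot z-\xi_l|\le\varepsilon\quad(1\le l\le k). \tag{2.5}
$$

By Lemma 2.3, almost surely every local minimizer $\bar z\in O$ of (2.1) is the unique minimizer on a small closed ball about it. The point $\bar z$ is feasible for (2.5). The minimizers of (2.5) over that ball therefore exist and converge to $\bar z$. For small $\varepsilon$ they are interior to the ball, and so are Fritz John points of (2.5).

Apply this to any finite set of local minimizers, using disjoint balls. By Fatou's lemma, it suffices to bound the expected number of Fritz John points of (2.5), uniformly in $\varepsilon$.

*Step 3: counting.* We drop the superscript $\varepsilon$. At a Fritz John point, there are an active set $I\subset\{1,\dots,k\}$, signs $e_l$, and a nonzero vector $(\pi_l)_{l\in I\cup\{0\}}$ with

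$$\sum_l\pi_l(\nabla H_l-v_l)=0,\qquad H_l-v_l\cdot z-\xi_l=e_l\varepsilon\quad(l\in I).$$

Scale so that $\pi_j=1$ for some $j$ and $|\pi_l|\le1$ for all $l$. There are boundedly many choices of $(I,e,j)$. Fix one, and condition on the $v_l$ with $l\ne j$. Let $\pi'\in[-1,1]^{|I|}$ collect the multipliers other than $\pi_j$. The equations become $(v_j,\xi_I)=\Psi(z,\pi')$, where the Lipschitz map $\Psi$ is given by

$$v_j=\nabla H_j+\sum_{l\ne j}\pi_l(\nabla H_l-v_l),\qquad\xi_l=H_l-v_l\cdot z-e_l\varepsilon\quad(l\in I).$$

If $j\in I$, then $d\xi_j=(\nabla H_j-v_j)\cdot dz-z\cdot dv_j$, and a row operation removes the last term. In all cases,

$$|\det D\Psi|=\left|\det\begin{pmatrix}\sum_l\pi_l\nabla^2H_l&B\\B'&0\end{pmatrix}\right|\quad\text{almost everywhere.}$$

The columns of $B$ and the rows of $B'$ have the form $\nabla H_l-v_l$, and so are bounded. By Laplace expansion, this determinant is a linear combination of $1$ and the minors in (2.3), with bounded coefficients. Hence $\int|\det D\Psi|\le C$.

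The conditional density of $(v_j,\xi_I)$ is at most $C\sigma^{-(n+k)}$. By the area formula, the expected number of its preimages under $\Psi$ is at most $C\sigma^{-(n+k)}$. $\square$

The fringe is unnecessary when the equilibrium equation is strongly monotone. Put $G=(H_1,\dots,H_k)$ and consider the condition

$$(G(x,s)-G(x,s'))\cdot(s-s')\ge\mu|s-s'|^2\qquad(x\in X,\ s,s'\in\mathbb R^k). \tag{2.6}$$

For $k=1$, it holds with $\mu=1$ if each follower's contribution is nonincreasing in the aggregate.

**Theorem 2.5.** *Assume (S) and (2.6) with $\mu>0$. Let $y^0=0$, and let the leader minimize $J^{\mathsf l}-v\cdot x$ with $v$ uniform on $[-\sigma,\sigma]^d$. Then $\mathbb E\,\mathcal N\le C\sigma^{-d}$, where $C$ depends only on the class and on $\mu$.*

*Proof.* The map $G(x,\cdot)$ has a unique zero $s(x)$, which is continuous in $x$. The game amounts to minimizing $\psi(x)-v\cdot x$, where $\psi(x)=H_0(x,s(x))$. Passing to faces as before, we count in an open convex set $O$ with closure in $\operatorname{int}X$.

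Mollify the $H_l$ and their common control $u=\sum_fw_fu_{\tau_f}$. This preserves control and (2.6). The mollified map $G(x,\cdot)$ points outward on a sphere of radius $C\varepsilon$ about $s(x)$. It therefore has a zero within that distance, which is smooth in $x$ by the implicit function theorem.

We keep the names $G,u,s,\psi$ for these smooth approximations. Strict local minimizers persist under uniform approximation. By Lemma 2.3, Fatou's lemma and the area formula, it suffices to prove

$$\int_O|\det\nabla^2\psi|\,dx\le C. \tag{2.7}$$

Put $\zeta(x)=(x,s(x))$, $P=D\zeta^\top\nabla^2u\,D\zeta$ and $\kappa=1+\sqrt k/\mu$. For $x,x'\in O$, write $z=\zeta(x)$, $z'=\zeta(x')$ and

$$B=u(z')-u(z)-\nabla u(z)\cdot(z'-z)\ge0,\qquad e=s(x')-s(x)-Ds(x)(x'-x).$$

Since $G(z)=G(z')=0$ and $u$ controls each component of $G$, every component of $DG(z)(z'-z)$ is at most $B$ in absolute value. Since $DG\,D\zeta=0$, this vector equals $D_sG(z)e$. Thus $|e|\le\kappa B$ by (2.6). Letting $x'\to x$ gives $|D^2s[r,r]|\le\kappa\,r^\top Pr$, and the chain rule yields

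$$\pm\nabla^2\psi\preceq(1+L\kappa)P. \tag{2.8}$$

We now localize the gradient of the control, an idea that goes back to the inverse mapping theorem of [22]. Cover the ball of radius $L$ in $\mathbb R^k$ by boundedly many balls of radius $1/(2\kappa)$. For each center $b$, put

$$A_b=\{x\in O:|\nabla_su(\zeta(x))-b|\le1/(2\kappa)\},\qquad U_b(x)=u(\zeta(x))-b\cdot s(x)+\tfrac12|x|^2.$$

The sets $A_b$ cover $O$. For $x\in A_b$ and $x'\in O$,

$$
\begin{aligned}
U_b(x')-U_b(x)-\nabla U_b(x)\cdot(x'-x)&=B+(\nabla_su(z)-b)\cdot e+\tfrac12|x'-x|^2\\
&\ge\tfrac12B+\tfrac12|x'-x|^2.
\end{aligned}
$$

Hence $\nabla U_b$ is injective on $A_b$, and $\nabla^2U_b\succeq\mathrm{Id}+P/2$ there. By (2.8), $|\det\nabla^2\psi|\le C\det\nabla^2U_b$ on $A_b$. Finally, $\int_{A_b}\det\nabla^2U_b$ is the volume of $\nabla U_b(A_b)$. This volume is bounded, because $u$ and $s$ have bounded Lipschitz constants. Summing over $b$ proves (2.7). $\square$

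The next example shows that the perturbation is needed and that the exponent in Theorem 2.5 is optimal.

**Example 2.6.** Let $k=0$, $X=[0,1]^d$, $K=2r+1$ and $N=dK$, with equal weights. For $1\le i\le d$ and $0\le j<K$, follower $(i,j)$ minimizes $(y-x_i+j/K)^2$ over $[0,2]$. Its reply is $(x_i-j/K)_+$. The leader minimizes $N^{-1}\sum_{i,j}\eta_jy^{ij}$, where $\eta_0=1/2$ and $\eta_j=(-1)^j$ for $j\ge1$.

These games belong to one class satisfying (S), with types $(i,j/K,\eta_j)$. In each coordinate, the slope of the reduced objective alternates between $\pm1/(2N)$. Thus there are at least $r^d$ local solutions, and they survive every perturbation of size $\sigma=1/(4N)$. This number is of order $N^d$, and also of order $\sigma^{-d}$.

Slater's condition cannot replace CRCQ in (S), and the factor $\Lambda$ cannot be removed from Theorem 2.4(b).

**Example 2.7.** Keep $k$, $X$, the weights and the indices of Example 2.6. Put $t=x_i-j/K$, and let follower $(i,j)$ solve

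$$\min_{y\in[-3,3]^2}\ y_1^2+(y_2+1)^2\quad\text{s.t.}\quad y_2\ge0,\quad y_2\ge\delta y_1+t,$$

where $\delta\in[0,1]$ is part of the type. The data are polynomial. All of (S) holds except CRCQ, which fails at $\delta=0$. For $\delta>0$,

$$y_1=\begin{cases}0,&t\le0,\\-t/\delta,&0\le t\le\delta^2,\\-\delta(1+t)/(1+\delta^2),&t\ge\delta^2.\end{cases}$$

Take $\delta=1/(2N)$, and let the leader minimize $\sum_ix_i+N^{-1}\sum_fy_1^f$. The slope in $x_i$ is at most $-1$ on each interval $(j/K,\,j/K+\delta^2)$, and at least $1/2$ elsewhere. Hence $(N/d)^d$ local solutions survive every perturbation with $\sigma\le1/4$.

## 3. Local Solutions of the KKT Reformulation

This section shows that the bounds above do not carry over to the MPCC (1.3), even for typical populations. We assume (S). The types $\theta_1,\theta_2,\dots$ are independent with a common law $\mathsf P$ on $\Theta$, and the $N$th game uses the first $N$ of them with weights $1/N$. The limiting equilibrium map is

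$$G_\infty(z)=s-\int a\big(\theta,\rho((\theta,0),z)\big)\,d\mathsf P(\theta).$$

**Definition 3.1.** A type $\theta$ is *degenerate* at $z$ if the following hold at $y=\rho((\theta,0),z)$:

- the active gradients satisfy exactly one linear relation $\sum_j\beta_j\nabla_yg_j=0$, up to scaling;
- some multiplier is positive on all active constraints.

Its *normal* is $\nu=\sum_j\beta_j\nabla_xg_j$. A point $\bar x\in\operatorname{int}X$ is a *locking point* if there is $\bar s$ such that:

- $\bar s$ is an isolated zero of $G_\infty(\bar x,\cdot)$ with nonzero Brouwer index;
- some types $\bar\theta_1,\dots,\bar\theta_d$ in the support of $\mathsf P$ are degenerate at $(\bar x,\bar s)$, with linearly independent normals.

The index condition is automatic when $G_\infty$ satisfies (2.6). A type is degenerate, for instance, where one binding capacity takes over from another.

**Theorem 3.2.** *Assume (S). Assume also that, for each fixed $x\in X$, $\mathsf P$-almost every type has linearly independent active gradients at all of its feasible points. Let $U$ be a neighborhood of a locking point. Then there are $c,\sigma_0>0$ such that the following holds almost surely for all large $N$.*

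*There are at least $cN^d$ points of $U$, each of which is the leader's component of a local solution of the MPCC (1.3). The same points serve for every continuous $J^{\mathsf l}$ and every fringe whose coefficients are at most $\sigma_0$ in absolute value.*

*Proof.* *Step 1: a degenerate follower confines $x$ to a hypersurface.* Fix $i$. Let $I$ be the active set of $\bar\theta_i$, and let $\bar\lambda$ be a multiplier positive on $I$. Choose $j\in I$ with $\beta_j\ne0$, scale so that $\beta_j=1$, and put $I'=I\setminus\{j\}$. The gradients indexed by $I'$ are independent. Consider

$$T+\sum_{l\in I}\lambda_l\nabla_yg_l=0,\qquad g_{I'}=0, \tag{3.1}$$

with unknowns $(y,\lambda_{I'})$ and parameters $(\theta,w,x,s,\lambda_j)$. As for (2.2), the Jacobian is nonsingular. So there is a locally unique $C^2$ solution on a product neighborhood of $(\bar\theta_i,0,\bar x,\bar s,\bar\lambda_j)$. Shrink this neighborhood so that $\lambda_I>0$ and the constraints outside $I$ remain slack.

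Let $\omega_i$ be the value of $g_j$ at this solution. For $\theta\in\Theta$, CRCQ keeps $\nabla_yg_j$ in the span of the $\nabla_yg_l$ with $l\in I'$. Differentiating $g_{I'}=0$ shows that the derivatives of $y$ in $w$, $s$ and $\lambda_j$ are orthogonal to this span. Therefore $\omega_i=\omega_i(\theta,x)$ does not depend on those variables. Differentiating in $x$ gives $\nabla_x\omega_i(\bar\theta_i,\bar x)=\nu_i$, the normal of $\bar\theta_i$. We obtain two facts.

(a) If $(\theta,w,x,s)$ is in this neighborhood and $\omega_i(\theta,x)=0$, then the solution of (3.1) with $\lambda_j=\bar\lambda_j$ is a KKT point of the follower. In particular $y=\rho((\theta,w),x,s)$, and the active gradients at $y$ are dependent.

(b) Every KKT point $(x',s',y',\lambda')$ of that follower sufficiently near the one in (a) satisfies $\omega_i(\theta,x')=0$. Indeed, $\lambda'_I>0$ forces $g_I=0$ and the other multipliers vanish, so the point solves (3.1).

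*Step 2: choice of neighborhoods.* Take a small closed ball $V$ about $\bar s$ containing no other zero of $G_\infty(\bar x,\cdot)$. Put $3\delta=\min_{\partial V}|G_\infty(\bar x,\cdot)|$. Take a small ball $U'\subset U$ about $\bar x$ such that $|G_\infty(x,s)-G_\infty(\bar x,s)|<\delta$ on $U'\times\partial V$. Both balls are chosen within the neighborhoods of Step 1. For $k=0$, all conditions on $V$ are void.

The normals are independent, so the implicit function theorem applies. After shrinking $U'$, there are neighborhoods $\Theta_i$ of $\bar\theta_i$ in $\Theta$ such that

$$\omega_1(\vartheta_1,x)=\dots=\omega_d(\vartheta_d,x)=0 \tag{3.2}$$

has exactly one solution in $U'$ whenever $\vartheta_i\in\Theta_i$ for all $i$. The $\bar\theta_i$ are distinct, so we may take the $\Theta_i$ disjoint. Each has positive probability.

By continuity of $\rho$ and the uniform law of large numbers, $G\to G_\infty$ uniformly on $U'\times V$, almost surely. For small $\sigma_0$, the fringe changes the equilibrium equation there by less than $\delta$. By homotopy invariance of the degree, for large $N$ and every $x\in U'$ there is an equilibrium with aggregate in $\operatorname{int}V$, and none with aggregate on $\partial V$.

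*Step 3: local solutions.* Choose followers $f_1,\dots,f_d$ with $\theta_{f_i}\in\Theta_i$, and let $x^*$ solve (3.2) for their types. The equilibria at $x^*$ with aggregate in $V$ form a nonempty compact set. Choose one that minimizes $J^{\mathsf l}$. Give the followers $f_i$ the multipliers from (a), and give the others any multipliers.

By (b) and uniqueness in (3.2), every nearby feasible point of (1.3) has $x=x^*$. By convexity it is an equilibrium, and its aggregate lies in $V$. Its objective value is therefore no smaller, so the chosen point is a local solution.

*Step 4: counting.* Almost surely, the number of such tuples is eventually at least $\frac12N^d\prod_i\mathsf P(\Theta_i)$. Suppose two different tuples give the same $x^*$. Then some follower $f$ outside the first tuple has dependent active gradients at a feasible point for $x^*$, by (a). But $x^*$ is determined by the types in the first tuple, which are independent of $\theta_f$. This event therefore has probability zero. There are countably many pairs of tuples, so the points are almost surely distinct. $\square$

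For affine constraints, the order $N^d$ is the largest possible.

**Theorem 3.3.** *Assume (S), and let $g(\theta,\cdot,\cdot)$ be affine for each $\theta$. Take any population, perturbed as in Theorem 2.4(a), or as in Theorem 2.5 if (2.6) holds. The expected number of pairs $(x,y)$ that extend to a local solution of (1.3) is at most $CN^d$ times the bound of that theorem.*

*Proof.* Write a follower's constraints as $Ay\le Bx+b$. A *circuit* is a nonzero $\beta$ of minimal support with $A^\top\beta=0$. Up to scaling, there are at most $2^p$ circuits. Collect, over all followers and circuits, those sets $\{x:\beta\cdot(Bx+b)=0\}$ that are hyperplanes. They have at most $(2^pN+1)^d$ nonempty intersections, including $\mathbb R^d$.

Let $(\bar x,\bar y,\bar\lambda)$ be a local solution of (1.3), and let $E$ be the intersection of the hyperplanes containing $\bar x$. We claim that $(\bar x,\bar y)$ is a local solution of the game restricted to $X\cap E$.

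Take feasible points $(x_t,y_t)\to(\bar x,\bar y)$ of the restricted game, and fix a follower. By Slater's condition, along a subsequence its multipliers $\lambda_t$ converge to a multiplier $\lambda^*$ at the limit. The vector $\bar\lambda-\lambda^*$ is a combination of circuits supported on constraints active at the limit. For each such circuit, $\beta\cdot(Bx+b)$ vanishes at $\bar x$, and hence on $E$. Therefore

$$A^\top(\bar\lambda-\lambda^*)=0,\qquad(\bar\lambda-\lambda^*)\cdot(Bx_t+b-Ay_t)=0.$$

Choose $\delta_t\in[0,1]$ tending to $0$ with $\lambda_t\ge(1-\delta_t)\lambda^*$. Then $\lambda_t+(1-\delta_t)(\bar\lambda-\lambda^*)$ is a multiplier at $(x_t,y_t)$, and it converges to $\bar\lambda$. Doing this for every follower lifts a subsequence to feasible points of (1.3) converging to $(\bar x,\bar y,\bar\lambda)$. This proves the claim.

Under (S), the constants in Section 2 depend only on the dimensions, $L$, $\mu$, and bounds on the diameter and number of faces of the polytope. They are thus uniform over the polytopes $X\cap E$. Summing over $E$ proves the theorem. $\square$

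In the following market, every interior decision of the leader is a locking point.

**Example 3.4.** Let $X=[-1,1]^d$, $m=k=1$ and $a(\theta,y)=y$. A firm has type $(\alpha,b,q)$, uniform on

$$[0,4]\times[\tfrac12,\tfrac32]\times[-\tfrac1{4d},\tfrac1{4d}]^d.$$

It sells at the price $4-s$, and faces both a capacity and a quota set by the leader:

$$\min_y\ \tfrac12y^2+\alpha y-(4-s)y\quad\text{s.t.}\quad0\le y\le1,\quad y\le b+q\cdot x.$$

Let $\Phi$ be any $C^3$ function, and let there be no fringe. The quota is at least $1/4$, the constraint gradients in $y$ are $\pm1$, and $T=(1+w)y+\alpha+s-4$. Hence (S) holds. Replies are nonincreasing in $s$, so (2.6) holds with $\mu=1$ for both $G$ and $G_\infty$. At a fixed $x$, dependent active gradients require $b+q\cdot x=1$, which has probability zero.

Take any $\bar x\in\operatorname{int}X$. Its limiting aggregate $\bar s$ lies in $[0,1]$. With $e_i$ the $i$th unit vector, consider the type

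$$\alpha=0,\qquad b=1-\frac{\bar x_i}{4d},\qquad q=\frac{e_i}{4d}.$$

It produces $y=1$ with both upper bounds active, and $T=\bar s-3<0$. It is therefore degenerate, with normal parallel to $e_i$. Thus $\bar x$ is a locking point.

By Theorem 2.5, the game with a perturbed linear cost has at most $C\sigma^{-d}$ local solutions in expectation, for every $N$. By Theorems 3.2 and 3.3, the expected number of decisions that are locally optimal for its MPCC is of exact order $N^d$. Applying Theorem 3.2 to a countable base of open sets shows that these decisions almost surely converge to all of $X$ in Hausdorff distance. In particular, they approach the leader's *worst* decision.

## 4. Multiple followers on a network

This section removes the aggregative structure, so that each follower may react to each other follower differently. Follower $f$ chooses a scalar in $[\alpha_f(x),\beta_f(x)]\subset[0,1]$, where $\alpha_f$ is convex, $\beta_f$ is concave, and $\alpha_f\le\beta_f$. Its cost is convex in its own action and has a unique unconstrained minimizer $R_f(x,y^{-f})$.

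For a $C^2$ function $R$ on $X\times[0,1]^N$, let $\|R\|$ be the sum of the supremum norms of all entries of its gradient and Hessian. The condition

$$\sum_{f'\ne f}\sup\Big|\frac{\partial R_f}{\partial y^{f'}}\Big|\le\gamma\qquad(\forall f) \tag{4.1}$$

with $\gamma<1$ is a uniform version of the dominant diagonal condition of Gabay and Moulin [11].

**Theorem 4.1.** *Let $K\ge1$. Assume that all $\alpha_f,\beta_f$ are $K$-Lipschitz, that $\|R_f\|\le K$ and $\|J^{\mathsf l}\|\le K$, and that (4.1) holds with $\gamma<1$. Let the leader minimize $J^{\mathsf l}-v\cdot x$, with $v$ uniform on $[-\sigma,\sigma]^d$ and $0<\sigma\le1$. Then the expected number of local solutions of the SLMFG is at most $C\sigma^{-d}$, where $C$ depends only on $X$, $K$ and $\gamma$.*

*Proof.* Starting from $y_0=0$, define

$$r_t^f(x)=R_f(x,y_t^{-f}(x)),\qquad y_{t+1}^f=\min\{\max\{r_t^f,\alpha_f\},\beta_f\}.$$

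This best reply iteration is a contraction in the maximum norm. It converges uniformly to the unique equilibrium $y(x)$. By induction, all $r_t^f$ and $y_t^f$ are $\Lambda$-Lipschitz with $\Lambda=K/(1-\gamma)$. We track their controls.

Suppose $u_{f'}$ controls $y_t^{f'}$ for each $f'$. Put $W_{ff'}=\sup|\partial R_f/\partial y^{f'}|$. For a second difference with step $e$, Taylor expansion of $R_f$ about its middle argument gives

$$|\Delta r_t^f|\le\sum_{f'}W_{ff'}|\Delta y_t^{f'}|+K\Lambda^2|e|^2.$$

Hence $r_t^f$ is controlled by

$$\sum_{f'}W_{ff'}u_{f'}+\tfrac12K\Lambda^2|x|^2. \tag{4.2}$$

Next, let $u$ control $r$, let $\alpha$ be convex, and put $\hat r=\max\{r,\alpha\}$. Then $u'=u+\hat r-r$ controls $\hat r$, because

$$u'-\hat r=u-r,\qquad u'+\hat r=\max\{u+r,\ u-r+2\alpha\}$$

are convex. The same argument applies to the minimum with a concave function. Thus $y_{t+1}^f$ is controlled by the function (4.2) plus $|y_{t+1}^f-r_t^f|$. The constraints add a $2\Lambda$-Lipschitz term to the control, but do not multiply it.

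Let $\ell_t$ be the largest Lipschitz constant of the controls at step $t$. We have shown that

$$\ell_{t+1}\le\gamma\ell_t+K\Lambda^2\max_X|x|+2\Lambda,\qquad\ell_0=0.$$

So $\ell_t$ is bounded independently of $t$ and $N$. Normalize the controls to vanish at one point and apply the Arzelà–Ascoli theorem. It follows that every $y^f(x)$ has a $C$-Lipschitz control.

The argument for (4.2), applied to $J^{\mathsf l}$, shows that $\psi(x)=J^{\mathsf l}(x,y(x))$ is $C$-Lipschitz with a $C$-Lipschitz control. The proof of Theorem 2.4 with $k=0$ and $H_0=\psi$ now gives the bound. $\square$

The threshold $1$ in (4.1) cannot be raised, even for strongly monotone games. The example uses the iterated tent map, familiar from work on neural networks [21].

**Example 4.2.** Fix $1<\gamma<2$, and put $\eta=\gamma/2$ and $X=[-1,1]$. There are $N=2(M+1)$ followers $(j,\pm)$, with $0\le j\le M$. Follower $(j,\pm)$ minimizes $\frac12(y^{j,\pm}\mp t_j)^2$ over $[0,1]$, where

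$$t_0=x,\qquad t_j=\eta\,(y^{j-1,+}+y^{j-1,-})-(\eta/2)^j\quad(j\ge1).$$

The leader minimizes $\frac12x^2+y^{M,+}+y^{M,-}-vx$. All assumptions of Theorem 4.1 hold with $K=4$, except that $\gamma>1$. The game is strongly monotone with modulus $1-\eta$, since

$$\sum_{j\ge1}\eta\,(y^{j,+}-y^{j,-})(y^{j-1,+}+y^{j-1,-})\le\eta|y|^2\qquad(y\in\mathbb R^N).$$

At equilibrium, $y^{j,+}+y^{j,-}=|t_j|$. By induction, $t_j$ consists of $2^j$ affine pieces of equal length with slopes $\pm\eta^j$, each running between $\pm(\eta/2)^j$. The zeros of $t_M$ are thus spaced $2^{1-M}$ apart.

Every zero with $|x-v|<\eta^M$ is a strict local minimizer of $\frac12x^2+|t_M|-vx$. For large $M$ and *every* $|v|\le1/2$, the game therefore has at least $\gamma^M-1$ local solutions.

We do not settle the borderline case $\gamma=1$.

## 5. Multiple followers with shared constraints

So far, a follower's constraints have involved only its own action and the leader's. One may ask whether Theorem 2.4 extends to shared constraints in the sense of Rosen [18], when the leader may select any generalized Nash equilibrium. A single linear constraint rules this out.

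**Example 5.1.** Let $N$ be even and $X=[-1,1]$, with equal weights and $a(\theta,y)=y$. Each follower minimizes $(y^f-2)^2$ over $[0,1]$, subject to the shared constraint $\sum_fy^f\le N/2$. Every follower wishes to increase its action. The equilibrium set is therefore

$$\Big\{y\in[0,1]^N:\ \sum_fy^f=N/2\Big\}.$$

Let the leader minimize $x^2+N^{-1}\sum_fy^f(1-y^f)$. On the equilibrium set, the perturbation of Section 2 adds only an affine function of $x$. Hence every realization has $\binom N{N/2}$ isolated global solutions, one for each $0$–$1$ vector in this set.

In this example, minimizing the sum of the followers' costs under the joint constraints gives the single point $y=(\frac12,\dots,\frac12)$. So the equality between the solution set of that problem and the equilibrium set, asserted in the proof of [4, Theorem 3.1], does not hold in general. Only the inclusion of the former in the latter is valid.

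## References

[1] D. Aussel, D. Salas, M. Schmidt. Are single-leader-multi-follower problems particular cases of bilevel optimization? arXiv:2610.23458.

[2] D. Aussel, A. Svensson. Is pessimistic bilevel programming a special case of a mathematical program with complementarity constraints? *J. Optim. Theory Appl.* 181 (2019).

[3] M. Benko, P. Mehlitz. On implicit variables in optimization theory. arXiv:2008.08677.

[4] P. Chaipunya, Thirumulanathan D, J. Dutta. KKT reformulations for single leader and multi-follower games. arXiv:2503.14962.

[5] S. Dempe, J. Dutta. Is bilevel programming a special case of a mathematical program with complementarity constraints? *Math. Program.* 131 (2012).

[6] L. van den Dries. *Tame Topology and O-minimal Structures.* Cambridge University Press, 1998.

[7] D. Drusvyatskiy, A. D. Ioffe, A. S. Lewis. Generic minimizing behavior in semialgebraic optimization. *SIAM J. Optim.* 26 (2016).

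[8] L. C. Evans, R. F. Gariepy. *Measure Theory and Fine Properties of Functions.* CRC Press, 1992.

[9] F. Fabiani, M. A. Tajeddini, H. Kebriaei, S. Grammatico. Local Stackelberg equilibrium seeking in generalized aggregative games. arXiv:2006.03916.

[10] J. H. G. Fu. Monge–Ampère functions I. *Indiana Univ. Math. J.* 38 (1989).

[11] D. Gabay, H. Moulin. On the uniqueness and stability of Nash equilibria in noncooperative games. In *Applied Stochastic Control in Econometrics and Management Science*, North-Holland, 1980.

[12] Q. Jacquet, W. van Ackooij, C. Alasseur, S. Gaubert. Quadratic regularization of bilevel pricing problems and application to electricity retail markets. arXiv:2110.02765.

[13] J.-M. Lasry, P.-L. Lions. A remark on regularization in Hilbert spaces. *Israel J. Math.* 55 (1986).

[14] E. Levin, J. Kileel, N. Boumal. The effect of smooth parametrizations on nonconvex optimization landscapes. arXiv:2207.03512.

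[15] S. Mei, Y. Bai, A. Montanari. The landscape of empirical risk for nonconvex losses. *Ann. Statist.* 46 (2018).

[16] D. Pokorný, J. Rataj. Normal cycles and curvature measures of sets with d.c. boundary. *Adv. Math.* 248 (2013).

[17] D. Ralph, S. Dempe. Directional derivatives of the solution of a parametric nonlinear program. *Math. Program.* 70 (1995).

[18] J. B. Rosen. Existence and uniqueness of equilibrium points for concave $n$-person games. *Econometrica* 33 (1965).

[19] D. A. Spielman, S.-H. Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. *J. ACM* 51 (2004).

[20] J. E. Spingarn, R. T. Rockafellar. The generic nature of optimality conditions in nonlinear programming. *Math. Oper. Res.* 4 (1979).

[21] M. Telgarsky. Benefits of depth in neural networks. *Proc. COLT*, 2016.

[22] L. Veselý, L. Zajíček. Delta-convex mappings between Banach spaces and applications. *Dissertationes Math.* 289 (1989).

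[23] P. Wang, M. Díaz, L. Jiang. Benign population landscapes do not transfer to empirical risk minimization in nonsmooth optimization. arXiv:2611.01384.
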